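# Oracle-Free Lower Bounds on Sample and Communication Complexities in Constrained Decentralized Bilevel Learning with Subquadratic Bit Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

For constrained decentralized bilevel optimization, Liu et al. (2023) report $\mathcal O(\epsilon^{-1})$ communication rounds and roughly $\sqrt n\,\epsilon^{-1}$ samples per agent, where $\epsilon$ is a squared stationarity error. Known lower bounds of these orders restrict how an agent may use its data. We replace that restriction by a bit budget. Agents may compute anything from their data, and may use up to $d^2/(\mathrm{poly}(1/\epsilon)\log d)$ bits in total in dimension $d$.

We construct a polytope, known to all agents, over which even quadratic problems require $\Omega(D\epsilon^{-1})$ rounds whenever two constant fractions of the network lie at distance $D$. For $m$ agents with $n$ samples each and $\epsilon=\mathcal O((mn)^{-1/2})$, the same construction requires $\Omega(\sqrt{mn}\,\epsilon^{-1})$ sample accesses. The sample bound is tight, and the round bound is tight when $D$ is comparable to the diameter. Both barriers disappear with messages of $\tilde{\mathcal O}(d^2)$ bits. The polytope has exponentially many vertices, the dimension must be polynomially large, and the number of agents (respectively, samples) must exceed a large universal constant.

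## 1. Introduction

In constrained decentralized bilevel learning, $m$ agents each solve a private lower-level problem and must agree on an upper-level variable in a convex set $\mathcal X$. The Prometheus algorithm of Liu et al. (2023) addresses this problem with proximal steps, gradient tracking and variance reduction, with the aim of using few samples and few rounds. This raises the question of how few are possible.

Oracle lower bounds give only a partial answer, because an agent owns its data. Between two rounds it can factor Hessians, solve local problems globally, and encode the results however it likes. None of this costs a round, and none of it is covered by a bound for gradient oracles. The gap is clearest for quadratic losses. An agent's whole objective then consists of about $d^2$ numbers, so one might hope that a summary of $d^{1.9}$ bits would save most of the rounds.

We show that, in the worst case, it saves at most a constant factor. Write $\Gamma=L\Delta/\epsilon$, where $L$ bounds the sample Hessians and $\Delta$ is the initial gap. Our lower bounds hold over a specially constructed polytope, in polynomially large dimension, with a budget of order $d^2/(\Gamma^3\log d)$ bits.

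- **Communication.** Suppose that $m$ and $\Gamma$ exceed large constants and two constant fractions of the agents are $D$ hops apart. Then every randomized protocol needs $\Omega(D\Gamma)$ rounds, even with unlimited local computation (Theorem 1).
- **Samples.** Suppose that $mn$ and $\Gamma/\sqrt{mn}$ exceed large constants. Then every randomized algorithm needs $\Omega(\sqrt{mn}\,\Gamma)$ accesses, even if an access returns an arbitrary function of the entire sample (Theorem 2).
- **Sharpness.** Vector messages attain the sample bound, and attain the round bound with $D$ replaced by the diameter. Matrix messages remove the factor $\Gamma$ from both. Without the constraint, vector messages need only $\sqrt\Gamma$ traversals of the network, up to a constant (Proposition 4).

*Table 1. Comparison of lower bounds. All rates use the squared error $\epsilon$.*

| Reference | Losses | Algorithms covered | Lower bound |
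|---|---|---|---|
| Sun & Hong (2019); Lu & De Sa (2021) | smooth | span or zero-respecting | $\Omega(D\epsilon^{-1})$ rounds |
| Peng et al. (2026) | smooth | value and gradient oracle | $\Omega(\sqrt{mn}\,\epsilon^{-1})$ samples |
| Arjevani & Shamir (2015) | convex quadratic | any, with $o(d^2)$ bits | more than one round |
| **Theorem 1** | constrained quadratic | any, within the bit budget | $\Omega(D\epsilon^{-1})$ rounds |
| **Theorem 2** | constrained quadratic | any, within the bit budget | $\Omega(\sqrt{mn}\,\epsilon^{-1})$ samples |

## 2. Related Work

**1) Oracle Lower Bounds:** Chain constructions for nonconvex stationarity were developed by Carmon et al. (2020). Placing alternate links of a chain at distant machines follows Arjevani & Shamir (2015) and Scaman et al. (2017). Sun & Hong (2019) and Lu & De Sa (2021) treat nonconvex networks, and Dagréou et al. (2024) treat bilevel finite sums.

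Peng et al. (2026) obtain the square-root factor for individually smooth sums by spreading a weak signal over all components. We use their balance between signal strength and chain length. A recent preprint (arXiv:2612.32206) shows that constraints prevent first-order methods from exploiting higher-order smoothness. The multi-step bounds in these works all restrict the oracle or the form of the iterates.

**2) Information-Theoretic Lower Bounds:** Tsitsiklis & Luo (1987) initiated the study of bit complexity in convex optimization. The closest result to ours is the one-round $\Omega(d^2)$ bit bound of Arjevani & Shamir (2015). We know of no earlier tight many-round bound for quadratic losses against unrestricted protocols.

Braverman et al. (2016) and Rashtchian et al. (2021) prove communication bounds for statistical problems. We take spiked Gaussian matrices and truncated likelihood ratios from Simchowitz et al. (2018). Stopping a computation when it first makes progress, and controlling progress by a high moment, is in the spirit of Raz (2017). Our main new step transfers a likelihood bound from a prior under which the spike is statistically hidden to a much smaller prior under which it determines the optimization landscape.

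## 3. Problem Formulation and Applications

**1) Problem Formulation:** A connected undirected graph joins $m$ agents. Agent $i$ holds samples $\zeta_{i1},\dots,\zeta_{in}$. Following Liu et al. (2023), with zero regularizer, the agents solve

$$\min_{x\in\mathcal X}F(x)=\frac1m\sum_{i=1}^m f(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y\frac1n\sum_{j=1}^n g(x,y;\zeta_{ij}).$$

We use a small subclass, so our lower bounds apply to any class containing it. A sample is a pair $\zeta=(A,b)$ with $A\in\mathbb R^{d\times d}$ symmetric, and

$$f(x,y)=\tfrac12\langle x,y\rangle,\qquad g(x,y;\zeta)=\tfrac12\|y\|^2-\langle y,Ax+2b\rangle.$$

On compact $\mathcal X$ these functions satisfy the assumptions of Liu et al., with constant Hessians and lower-level condition number one. Solving the lower level gives

$$F(x)=\frac1{mn}\sum_{i,j}\Big(\tfrac12x^\top A_{ij}x+b_{ij}^\top x\Big).\tag{1}$$

**Assumption 1.** The set $\mathcal X\ni0$ is closed, convex and known to all agents. Moreover, $\|A_{ij}\|\le L$ for all $i,j$, and $F(0)-\inf_{\mathcal X}F\le\Delta$.

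We measure stationarity by the gradient mapping

$$\mathcal G(x)=L\big(x-\mathrm{Proj}_{\mathcal X}(x-\nabla F(x)/L)\big).$$

This is the algorithm-independent counterpart of the proximal residual of Liu et al., which uses a tracked gradient. An algorithm *solves* the problem if its output satisfies $\mathbb E\|\mathcal G(\hat x)\|^2\le\epsilon$ on every instance. Shared randomness and computation are free, and all resource limits are worst-case limits.

**Definition 1 (Sample Complexity).** An *access* selects one sample and returns a binary string. The string may be any function of that sample, the earlier strings and the random seed. The selections and the output $\hat x\in\mathcal X$ are functions of the earlier strings and the seed. We count the accesses and the total number of bits returned.

**Definition 2 (Communication Complexity).** Each agent knows all its own samples. In a *round*, it sends each neighbor a binary string, which may be any function of its data, the messages received so far and the seed. Finally each agent outputs a point of $\mathcal X$, and $\hat x$ is a convex combination of these points. We count the rounds and the total number of bits sent.

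**2) Motivating Applications:** At finite precision, Definition 2 covers gradient tracking, exact local solvers, compressed Newton methods and Hessian sketches. Definition 1 covers gradient, Hessian-vector and proximal oracles. It also covers any algorithm with bounded memory, since the returned string can be the new memory state.

## 4. Solution Approach

Section 4.1 introduces a code and a communication game, and Section 4.2 turns the game into an instance of (1). Sections 4.3 and 4.4 state the lower and upper bounds. Proofs appear in the appendix.

### 4.1. Preliminaries

Fix $H=2^{-30}$ and $N_0=H^{-2}$. We have not optimized these constants. "Large $p$" means larger than a universal constant, and $o(1)$ tends to zero as $p\to\infty$, uniformly in the other parameters.

**1) A Code That Imitates the Cube:** Let $\mathcal W=\{\pm p^{-1/2}\}^p$. Let $\mathcal F$ consist of the functions

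$$\varphi(w)=\sum_{j=1}^p\log\int e^{\langle h,w\rangle}\nu_j(dh),\qquad w\in\mathcal W,$$

where each $\nu_j$ is a probability measure on the ball $\|h\|\le Hp/16$.

**Lemma 1.** For large $p$, there is a set $\mathcal C\subset\mathcal W$ of size $\lceil e^{Hp}\rceil$ such that:

(i) $|\langle u,v\rangle|\le0.01$ for distinct $u,v\in\mathcal C$;

(ii) for all $\varphi\in\mathcal F$ and $\theta\in\mathbb R$, with $w$ uniformly distributed,

$$\Pr_{w\sim\mathcal C}[\varphi(w)\ge\theta]\le\Pr_{w\sim\mathcal W}[\varphi(w)\ge\theta-1]+e^{-Hp/4}.$$

**2) The Relay Game:** Let $N\ge N_0$, $T\ge4$ and $\eta=1/(64\sqrt N)$. Fix $w_0\in\mathcal C$ and draw $W=(w_1,\dots,w_T)$ uniformly from $\mathcal C^T$. There are two teams of $N$ players, one odd and one even. Let $\mathcal P_t$ be the team with the parity of $t$. For $t=1,\dots,T$, each player $j\in\mathcal P_t$ receives

$$M_{t,j}=\eta\sqrt p\,w_tw_{t-1}^\top+Z_{t,j},\tag{2}$$

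where the $Z_{t,j}$ are independent $p\times p$ standard Gaussian matrices. We call these $N$ matrices *link $t$*.

In a *relay protocol*, players deterministically write bits on a public board during $T-1$ successive phases. The board determines who writes next and when each phase ends. In phase $t$, at most $HN$ distinct members of $\mathcal P_t$ may write, and the other team is unrestricted. The final board determines a list of at most $p$ codewords.

### 4.2. The Hard Instance

- *Step 1 (Assigning Samples):* Give every player the same number of the $mn$ samples, so that each team has a fraction $\omega$ of them. Set all other samples to zero.
- *Step 2 (Choosing the Constraint):* With $\Gamma=L\Delta/\epsilon$, put
$$\gamma=\frac{\omega\eta}4,\qquad r=\frac{30\sqrt\epsilon}{\gamma L},\qquad T=\Big\lfloor\frac{\gamma\Gamma}{1800}\Big\rfloor,\qquad p=\Big\lfloor\frac dT\Big\rfloor.$$
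Let $\mathcal K=\mathrm{conv}(\mathcal C\cup\{0\})$ and $\mathcal X=(r\mathcal K)^T\times\{0\}^{d-Tp}$. This set does not depend on $W$.
- *Step 3 (Defining the Losses):* Write $x_1,\dots,x_T\in\mathbb R^p$ for the blocks of $x$, and set $x_0=rw_0$. Every sample of player $j$ contributes to (1) the quadratic
$$q_j(x)=-\frac{L}{4\sqrt p}\sum_{t:\,j\in\mathcal P_t}x_t^\top M_{t,j}\,x_{t-1}.\tag{3}$$

### 4.3. Complexity Analysis

The next two lemmas show that a stationary point reveals the last codeword, and that a short relay protocol cannot find it.

**Lemma 2.** Let $p$ be large and $N,T\le\sqrt p$. With probability $1-o(1)$, the instance satisfies Assumption 1, and every $x\in\mathcal X$ with $\langle w_T,x_T\rangle<r/2$ has $\|\mathcal G(x)\|^2\ge4\epsilon$. Also, for each $x\in\mathcal X$, at most two codewords $u$ satisfy $\langle u,x_T\rangle\ge r/2$.

**Lemma 3.** There is a universal $c_0>0$ with the following property. If $p$ is large, $N,T\le\sqrt p$, and a relay protocol writes at most $c_0p^2/(T\log p)$ bits, then its list contains $w_T$ with probability at most $0.05$.

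The difficulty in Lemma 3 is that a team's pooled data determine all its spikes. Only the cost of pooling hides them. We first treat spikes drawn from the whole cube, where a message of subquadratic length rarely produces a large likelihood ratio. Each player's signal is weak, so the log-likelihood of any board is, in each block, a member of $\mathcal F$ plus a constant. Lemma 1 then transfers the bound to the code.

Below, $c,C>0$ are universal constants.

**Theorem 1 (Communication).** Suppose the graph contains two sets of $s\ge N_0$ agents each, at distance $D\ge1$. Let $\Gamma\ge Cm/s$ and $d\ge Cm^2\Gamma^3$. There is a polytope $\mathcal X\subset\mathbb R^d$ with the following property. For every protocol using at most

$$c\,\frac sm\,D\,\Gamma\ \text{ rounds}\qquad\text{and}\qquad\frac{c\,d^2}{\Gamma^3\log d}\ \text{ bits},$$

some instance satisfying Assumption 1 has $\|\mathcal G(\hat x)\|^2\ge4\epsilon$ with probability at least $0.9$.

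**Theorem 2 (Samples).** Let $mn\ge2N_0$, $\Gamma\ge C\sqrt{mn}$ and $d\ge C(mn)^2\Gamma^3$. There is a polytope $\mathcal X\subset\mathbb R^d$ with the following property. For every algorithm using at most

$$c\sqrt{mn}\,\Gamma\ \text{ accesses}\qquad\text{and}\qquad\frac{c\,d^2}{\Gamma^3\log d}\ \text{ bits},$$

some instance satisfying Assumption 1 has $\|\mathcal G(\hat x)\|^2\ge4\epsilon$ with probability at least $0.9$.

Multiplying the number of strings by their length gives the following.

**Corollary 3.** (i) Under the hypotheses of Theorem 1, suppose each message has at most $\beta d$ bits and $d/\log d\ge\beta m^3\Gamma^4$. Then solving the problem takes $\Omega((s/m)D\Gamma)$ rounds.

(ii) Under the hypotheses of Theorem 2, suppose at most $d^2/(\sqrt{mn}\,\Gamma^4\log d)$ bits are retained after each access. Then solving the problem takes $\Omega(\sqrt{mn}\,\Gamma)$ accesses, even if each access exposes a whole sample.

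### 4.4. Discussion: The Bit Budget and the Constraint

For upper bounds, suppose also that $\|b_{ij}\|\le L\varrho$, and that $\mathcal X$ either equals $\mathbb R^d$ or lies in the ball of radius $\varrho$ about $0$. The notation $\tilde{\mathcal O}$ hides logarithms of $d$, $mn$, $\Gamma$ and $L\varrho/\sqrt\epsilon$. Our hard instances satisfy these conditions with $\varrho=r\sqrt T$, for which $L\varrho/\sqrt\epsilon\le\Gamma^2$. The next result adapts standard methods to finite precision.

**Proposition 4.** Let these conditions and Assumption 1 hold, let $\Gamma\ge1$, and let $\bar D$ be the diameter of the graph. The problem can be solved:

(a) with $\mathcal O(\bar D\Gamma)$ rounds and $\mathcal O(mn+\sqrt{mn}\,\Gamma)$ accesses, using strings of $\tilde{\mathcal O}(d)$ bits;

(b) if $\mathcal X$ is bounded, with $\mathcal O(\bar D)$ rounds and $mn$ accesses, using strings of $\tilde{\mathcal O}(d^2)$ bits;

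(c) if $\mathcal X=\mathbb R^d$, with $\mathcal O(\bar D\sqrt\Gamma)$ rounds, using strings of $\tilde{\mathcal O}(d)$ bits.

Part (a) fits within our bit budget once $d$ is a large enough polynomial in $mn\Gamma$. It then matches Theorem 2. It also matches Theorem 1 on paths, rings, square grids and complete graphs, where $s=\Theta(m)$ and $D=\Theta(\bar D)$.

Part (b) shows that the exponent $2$ of $d$ in the budget is optimal. Part (c) shows that the constraint is essential for quadratic losses. Over $\mathbb R^d$ a finite gap forces convexity, whereas a constraint admits indefinite losses.

## 5. Conclusion

We proved that the $\epsilon^{-1}$ order for rounds and the $\sqrt n\,\epsilon^{-1}$ order for samples persist under arbitrary local computation, in high dimension and with a subquadratic bit budget. Our proof needs a nonexplicit polytope with exponentially many vertices, and at least $2^{61}$ agents or samples. We have not proved these bounds for boxes or for small networks. Exact real-valued oracles and the dependence on the lower-level condition number also lie outside our results.

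## A. Proof of Main Results

We use the bound $\Pr[\|Z\|>3\sqrt p]\le e^{-p/2}$ for a $p\times p$ standard Gaussian matrix (Davidson & Szarek, 2001). Write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$, and set

$$\Lambda=Hp/40,\qquad i_*=\lfloor\Lambda^2/(16T)\rfloor\le p^2.$$

Since $N,T\le\sqrt p$, both are $o(\Lambda)$. We prove Lemma 3 in four steps.

### Step 1: Making likelihood ratios move slowly

Replace each bit by $k$ copies, each flipped independently with probability $1/3$. Here $k$ is the least odd integer above $18\log(100p^2)$. All players decode by majority and continue with the decoded bit. On boards that could not occur originally, extend the protocol in any way that respects its limits.

By Hoeffding's inequality, all bits are decoded correctly with probability at least $0.99$. For small $c_0$, the new board has at most $i_*$ symbols. It therefore suffices to show that the new protocol succeeds with probability $o(1)$. Let $\tau_i$ be the first $i$ symbols, or the whole board if it is shorter. It takes at most $2^i$ values.

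For $I\subseteq[T]$ and $W\in\mathcal W^T$, let $Q_j^I$ be the law of player $j$'s input when the spike in (2) is kept in the links of $I$ and deleted from the others. Call an input *regular* if all its matrices have norm at most $4\sqrt p$. Under every $Q_j^I$, this fails with probability at most $Te^{-p/2}$.

For a board $\tau$, let $\alpha_j^\tau$ be the following function of player $j$'s input: the indicator of regularity, times the product of the probabilities of the symbols that $j$ writes in $\tau$. Put $\alpha^\tau=\prod_j\alpha_j^\tau$. Summing over the values of $\tau_i$ gives $\sum_\tau\alpha^\tau\le1$. Inputs are independent given $W$, so with spikes in $I$,

$$\Pr[\text{all inputs regular},\ \tau_i=\tau\mid W]=\prod_jQ_j^I(\alpha_j^\tau),\tag{4}$$

where $Q(\alpha)=\int\alpha\,dQ$. Write $\mathbb P^I(E)$ for the probability that all inputs are regular and $E$ occurs, with $W$ uniform on $\mathcal C^T$. The actual game has $I=[T]$.

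Define the following functions of $(W,\tau)$:

$$\lambda_j(I,I')=\log\frac{Q_j^I(\alpha_j^\tau)}{Q_j^{I'}(\alpha_j^\tau)},$$

$$U_t=\sum_{j\in\mathcal P_{t+1}}\lambda_j([T],[t])_+,\qquad V_t=\sum_{j\in\mathcal P_t}\lambda_j([T]\setminus\{t\},[t-1])_+.$$

On the empty board, $U_t$ and $V_t$ are at most $2NTe^{-p/2}<\Lambda$. A new symbol multiplies one $\alpha_j^\tau$ pointwise by a factor in $[1/3,2/3]$. It therefore changes each $U_t$ and $V_t$ by at most $\log2<1$.

### Step 2: A tail bound on the cube

Fix $1\le t<T$, a time $i\le i_*$, and $w_1,\dots,w_{t-1}$. Let $I$ be either $\{t+1,t+3,\dots\}\cap[T]$ or $\{t+2,t+4,\dots\}\cap[T]$. These links involve disjoint pairs among $w_t,\dots,w_T$. Let $J$ be a nonempty subset of the team that holds them. Put

$$\pi_\tau=\prod_jQ_j^{[t-1]}(\alpha_j^\tau),\qquad\psi_\tau(W)=\exp\sum_{j\in J}\lambda_j([t-1]\cup I,[t-1]).$$

The weights $\pi_\tau$ do not depend on $w_t,\dots,w_T$. Let $\mu$ be the law under which these vectors are independent and uniform on $\mathcal W$.

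**Lemma 4.** $\sum_\tau\pi_\tau\,\mu\{\psi_\tau\ge e^{\Lambda-T}\}\le e^{-6.5\Lambda}$.

*Proof.* Let $\mathbb E_0$ denote expectation under $\prod_jQ_j^{[t-1]}$. For $l\in I$, the matrices $Y_l=|J|^{-1/2}\sum_{j\in J}M_{l,j}$ are then independent and standard Gaussian. With $\sigma=\eta\sqrt{|J|}\le1/64$,

$$\psi_\tau(W)=\frac{\mathbb E_0[\alpha^\tau\mathcal L_W]}{\pi_\tau},\qquad\mathcal L_W=\prod_{l\in I}\exp\Big(\sigma\sqrt p\,w_l^\top Y_lw_{l-1}-\frac{\sigma^2p}2\Big).$$

*Truncation.* Let $\mathcal E$ be the event that $\|Y_l\|\le4\sqrt p$ for all $l\in I$. Split $\psi_\tau=\psi'_\tau+\psi''_\tau$ by inserting $1_{\mathcal E}$ and $1_{\mathcal E^c}$ in the numerator. Tilting by $\mathcal L_W$ shifts each $Y_l$ by a matrix of norm at most $\sqrt p$, so $\mathbb E_0[1_{\mathcal E^c}\mathcal L_W]\le Te^{-p/2}$. Markov's inequality gives

$$\sum_\tau\pi_\tau\,\mu\{\psi''_\tau\ge1\}\le Te^{-p/2}.\tag{5}$$

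*A high moment.* Let $K=\lfloor\Lambda/T\rfloor$, which is at least $\max\{9,\Lambda/(2T)\}$ for large $p$. Draw $W^1,\dots,W^K$ independently from $\mu$. Let $\Pi_l^k$ be the orthogonal projection onto $\mathrm{span}(w_l^1,\dots,w_l^{k-1})$.

Fix $l\in I$ and put $S_k=\sigma\sqrt p\,w_l^k(w_{l-1}^k)^\top$. It lies in the matrix space

$$\mathcal V_k=\mathrm{span}(w_l^1,\dots,w_l^k)\otimes\mathrm{span}(w_{l-1}^1,\dots,w_{l-1}^k).$$

Its projection onto $\mathcal V_{k-1}$ is $S_k^\parallel=\sigma\sqrt p\,(\Pi_l^kw_l^k)(\Pi_{l-1}^kw_{l-1}^k)^\top$. The spaces $\mathcal V_k$ are nested, so the remainders $S_k^\perp=S_k-S_k^\parallel$ are mutually orthogonal. Also $\|S_k^\perp\|_F^2\le\sigma^2p$. Hence

$$\mathbb E_0\exp\Big(\Big\langle Y_l,\sum_kS_k^\perp\Big\rangle-\frac{K\sigma^2p}2\Big)\le1.$$

On $\mathcal E$, the other parts satisfy

$$\langle Y_l,S_k^\parallel\rangle\le4\sigma p\,\|\Pi_l^kw_l^k\|\,\|\Pi_{l-1}^kw_{l-1}^k\|\le\frac p{32}\big(\|\Pi_l^kw_l^k\|^2+\|\Pi_{l-1}^kw_{l-1}^k\|^2\big).$$

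The $Y_l$ are independent and the links are disjoint, so

$$\mathbb E_0\Big[1_{\mathcal E}\prod_{k=1}^K\mathcal L_{W^k}\Big]\le X:=\exp\Big(\frac p{32}\sum_{l=t}^T\sum_{k=1}^K\|\Pi_l^kw_l^k\|^2\Big).\tag{6}$$

For a uniform sign vector $\xi$, a standard Gaussian vector $z$, and a fixed projection $\Pi$ of rank at most $K$,

$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\Pi z,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi z\|^2/4}\le2^{K/2}.$$

Integrating out $W^K,\dots,W^1$ in that order gives $\mathbb EX^8\le2^{TK^2/2}$.

*The tail.* For $v>0$, let $B=\{\psi'_\tau\ge v\}$. Use Hölder's inequality with $0\le\alpha^\tau\le1$, then (6), then Hölder's inequality again:

$$\begin{aligned}v\,\mu(B)\,\pi_\tau&\le\mathbb E_0\Big[\alpha^\tau1_{\mathcal E}\int_B\mathcal L_W\,d\mu\Big]\\&\le\pi_\tau^{1-1/K}\Big(\mathbb E\Big[X\prod_k1_B(W^k)\Big]\Big)^{1/K}\\&\le\pi_\tau^{1-1/K}\mu(B)^{7/8}(\mathbb EX^8)^{1/(8K)}.\end{aligned}$$

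Thus $\mu(B)\le v^{-8}\pi_\tau^{-8/K}2^{TK/2}$. Concavity gives $\sum_\tau\pi_\tau^{1-8/K}\le2^{8i/K}\le2^\Lambda$. Therefore

$$\sum_\tau\pi_\tau\,\mu\{\psi'_\tau\ge v\}\le v^{-8}2^{3\Lambda/2}.$$

Take $v=e^{\Lambda-T}/2$ and add (5). The claim follows because $8-\frac32\log2>6.9$ and $T=o(\Lambda)$. □

### Step 3: From the cube to the code

**Lemma 5.** For $1\le t<T$ and $i\le i_*$,

$$\mathbb P^{[t-1]}\big(\max\{U_t,V_t\}>\Lambda\text{ at }\tau_i\big)\le e^{-6\Lambda}.$$

*Proof.* Use the notation of Step 2. Fix $\tau$ and all vectors except one $w_l$ with $l\ge t$. At most one link of $I$ involves $w_l$. So each factor of $\psi_\tau$ is a constant times $\int e^{\langle h,w_l\rangle}\nu_j(dh)$ for a probability measure $\nu_j$. Here $h$ is zero, or is $\eta\sqrt p$ times a matrix of player $j$ (or its transpose) applied to a unit vector.

Since $\alpha_j^\tau$ vanishes on irregular inputs and $N\ge H^{-2}$, we have $\|h\|\le4\eta p\le Hp/16$. As $|J|\le p$, the function $w_l\mapsto\log\psi_\tau$ is a constant plus a member of $\mathcal F$. Applying Lemma 1(ii) to one vector at a time gives

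$$\Pr_{w_t,\dots,w_T\sim\mathcal C}[\psi_\tau\ge e^\Lambda]\le\mu\{\psi_\tau\ge e^{\Lambda-T}\}+Te^{-10\Lambda}.$$

A player holds links of only one parity. Hence, if $U_t>\Lambda$, then $\log\psi_\tau>\Lambda$ for the first choice of $I$, with $J$ indexing the positive terms of $U_t$. The same holds for $V_t$ with the second choice. Sum against $\pi_\tau$, apply Lemma 4, take a union bound over $I$ and $J$, and average over $w_1,\dots,w_{t-1}$. The result is at most $2^{N+1}(e^{-6.5\Lambda}+Te^{-10\Lambda})\le e^{-6\Lambda}$. □

### Step 4: One link per phase

We first exclude two families of events in the actual game.

*A single player reveals little about a single link.* Fix $W$, $i$, $t$ and $j\in\mathcal P_t$. Write $Q'=Q_j^{[T]\setminus\{t\}}$ and $\mathcal L=dQ_j^{[T]}/dQ'$, so that $Q'(\mathcal L^2)=e^{\eta^2p}$. Put $\chi_{t,j}=\lambda_j([T],[T]\setminus\{t\})$. By Cauchy–Schwarz,

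$$Q_j^{[T]}(\alpha_j^\tau)\,e^{\chi_{t,j}}=\frac{Q'(\alpha_j^\tau\mathcal L)^2}{Q'(\alpha_j^\tau)}\le Q'(\alpha_j^\tau\mathcal L^2).$$

Multiply by the other factors in (4) and sum over $\tau$. The sum is at most $e^{\eta^2p}$, so $\mathbb P^{[T]}(\chi_{t,j}>2\eta^2p\text{ at }\tau_i)\le e^{-\eta^2p}$. Since $\eta^2p\ge\sqrt p/4096$, outside an event of probability $o(1)$ all inputs are regular and

$$\chi_{t,j}\le2\eta^2p\quad\text{for all }t,\text{ all }j\in\mathcal P_t,\text{ and all times}.\tag{7}$$

*Large progress requires a large total likelihood.* By (4) and Lemma 5, the event

$$\max\{U_t,V_t\}>\Lambda\quad\text{and}\quad\sum_j\lambda_j([T],[t-1])\le4\Lambda+2\qquad\text{at }\tau_i\tag{8}$$

has $\mathbb P^{[T]}$-probability at most $e^{4\Lambda+2}e^{-6\Lambda}$. Outside a further event of probability $o(1)$, it occurs for no $t<T$ and no $i$.

*Induction.* Assume that (7) holds and that (8) never occurs. Let $i_t$ be the time at which phase $t$ ends, with $i_0=0$. We claim that for $0\le t<T$,

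$$U_t\le\Lambda\quad\text{at all times }i\le i_t.\tag{9}$$

Step 1 gives the case $t=0$. Suppose (9) holds for $t-1$ and fails for $t$. Let $i\le i_t$ be the first time at which $\max\{U_t,V_t\}>\Lambda$. At that time both are at most $\Lambda+1$.

If $i\le i_{t-1}$, then $U_{t-1}(\tau_i)\le\Lambda$. Otherwise, at most $HN$ terms of $U_{t-1}$ have changed since time $i_{t-1}$. Each changed term can be split using

$$\lambda_j([T],[t-1])=\chi_{t,j}+\lambda_j([T]\setminus\{t\},[t-1]).$$

Since $2HN\eta^2p=Hp/2048\le\Lambda$, in both cases

$$U_{t-1}(\tau_i)\le\Lambda+2HN\eta^2p+V_t(\tau_i)\le3\Lambda+1.$$

Team $\mathcal P_{t+1}$ does not hold link $t$, so

$$\sum_j\lambda_j([T],[t-1])\le U_{t-1}+U_t\le4\Lambda+2.$$

This is event (8), a contradiction. Hence (9) holds.

On the final board, (9) gives $\sum_j\lambda_j([T],[T-1])\le U_{T-1}\le\Lambda$. With spikes only in $[T-1]$, the vector $w_T$ is independent of the inputs and the board. By (4), the list therefore contains $w_T$ with probability at most $o(1)+e^\Lambda p/|\mathcal C|=o(1)$. This proves Lemma 3. □

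### Proof of Theorem 1

Take $N=N_0$ and place one team in each of the two sets. Each player receives $\lfloor s/N_0\rfloor$ agents with all their samples, so $\omega\ge s/(2m)$. For large $C$, we have $4\le T\le\Gamma$ and $T=\Theta(s\Gamma/m)$. Also $p\ge d/(2T)$ is large and $mT\le\sqrt p$. For small $c$, the number $R$ of rounds is at most $TD/4$, so $R+1\le(T-2)D$.

Fix the seed, and stop the protocol on any input on which it would exceed its limits. Add a round $R+1$ in which each agent announces the codewords $u$ for which its output $x$ satisfies $\langle u,x_T\rangle\ge r/2$. By Lemma 2 there are at most two per agent.

We simulate this by a relay protocol. In phase $t$, team $\mathcal P_t$ is silent. Team $\mathcal P_{t+1}$ writes, in chronological order, all messages of its agents through round $tD$ that are not yet on the board.

This is possible for two reasons. First, unassigned agents have known data, so anyone can simulate them from their incoming messages. Second, information travels one hop per round, so a message sent by round $tD$ depends on the other team's messages only through round $(t-1)D$. Those are already on the board.

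After phase $T-1$, both teams have written everything through round $(T-2)D\ge R+1$. The board thus determines all announced codewords, of which there are at most $2m\le p$.

Encode a string of length $\ell$ with $2\ell+2$ bits so that its end is recognizable. If the protocol sends $B$ bits, the board has at most

$$2B+2m^2R+m(4p+2)=2B+\mathcal O(p^{3/2}/T)$$

bits, using $R\le mT\le\sqrt p$. Since $d^2/(\Gamma^3\log d)\le4p^2/(T\log p)$, Lemma 3 applies when $c$ is small.

By Lemmas 2 and 3, with probability at least $0.9$ over the instance and the seed, the conclusions of Lemma 2 hold and no agent announces $w_T$. Then every convex combination $\hat x$ of the outputs has $\langle w_T,\hat x_T\rangle<r/2$, so $\|\mathcal G(\hat x)\|^2\ge4\epsilon$. Averaging yields one admissible instance on which this happens with probability at least $0.9$ over the seed. □

### Proof of Theorem 2

Take $N=\lfloor mn/2\rfloor$ and give each player one sample. Then $\omega\ge1/3$ and $T=\Theta(\Gamma/\sqrt N)$. For large $C$, we have $4\le T\le\Gamma$, $p$ is large, and $NT\le\sqrt p$.

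Fix the seed. For each access, the corresponding player writes the returned string, encoded as above. Anyone can simulate the zero sample, if there is one. Start a new phase after every $\lfloor HN\rfloor\ge HN/2$ accesses. This is a relay protocol as long as the number of accesses is at most

$$(T-1)\lfloor HN\rfloor=\Theta(\sqrt{mn}\,\Gamma).$$

If $B$ bits are returned, the board has at most $2B+2NT$ bits, which is within the limit of Lemma 3 for small $c$. The board determines $\hat x$, and hence the at most two codewords $u$ with $\langle u,\hat x_T\rangle\ge r/2$. Conclude as in Theorem 1. □

### Proof of Proposition 4

A sum of fixed-point vectors can be computed exactly and broadcast along a shortest-path tree in $\mathcal O(\bar D)$ rounds. All agents can therefore keep identical iterates.

**(a)** We use the proximal recursive estimator of Wang et al. (2019). Let $q=\lceil\sqrt{mn}\rceil$. Every $q$ steps, compute $v_k$ from all samples. At other steps, add to $v_{k-1}$ the average gradient difference of $2q$ independent uniform samples. Round each sample gradient with error at most $\delta=\sqrt\epsilon/(14q)$. Starting from $0$, take $k_*=\lceil40\Gamma\rceil$ steps

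$$x_{k+1}=\mathrm{Proj}_{\mathcal X}\big(x_k-v_k/(2L)\big).$$

Put $e_k=v_k-\nabla F(x_k)$ and $\Sigma=\sum_k\mathbb E\|x_{k+1}-x_k\|^2$. Within an epoch, $e_k$ is a martingale plus a rounding error of norm at most $2q\delta$. Hence $\sum_k\mathbb E\|e_k\|^2\le L^2\Sigma+8k_*q^2\delta^2$. Smoothness and the projection inequality give

$$F(x_{k+1})\le F(x_k)-L\|x_{k+1}-x_k\|^2+\|e_k\|^2/(2L).$$

Summing yields $L^2\Sigma\le2L\Delta+8k_*q^2\delta^2$.

The norm of the gradient mapping is nondecreasing in its parameter (Beck, 2017, Theorem 10.9). So $\|\mathcal G(x_k)\|\le2L\|x_{k+1}-x_k\|+\|e_k\|$. A uniformly chosen iterate therefore satisfies

$$\mathbb E\|\mathcal G\|^2\le20L\Delta/k_*+96q^2\delta^2\le\epsilon.$$

The number of accesses is at most $mn\lceil k_*/q\rceil+4qk_*$.

**(b)** Round every sample so that its gradient changes by at most $\sqrt\epsilon$ on $\mathcal X$. Sum the rounded samples and minimize their average globally over $\mathcal X$. The gradient mapping of the rounded objective vanishes at the minimizer. Projection is nonexpansive, so $\|\mathcal G\|\le\sqrt\epsilon$ there.

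**(c)** We use the Chebyshev iteration. Write $\nabla F(x)=Ax+b$. The finite gap implies $0\preceq A\preceq LI$, $b\in\mathrm{range}(A)$ and $b^\top A^+b\le2\Delta$. Start from $z_{-1}=z_0=0$, put $x_k=z_k/(2k+1)$, and iterate

$$z_{k+1}=2z_k-z_{k-1}-\frac{4(2k+1)}L\big(\nabla F(x_k)+e_k\big),$$

where $e_k$ is a rounding error of norm at most $\delta$. The vectors $\rho_k=Az_k+(2k+1)b$ satisfy

$$\rho_{k+1}=2(I-2A/L)\rho_k-\rho_{k-1}-4(2k+1)Ae_k/L.$$

Without errors, the component of $\rho_k$ at eigenvalue $L\sin^2\theta$ is that of $b$ multiplied by $\sin((2k+1)\theta)/\sin\theta$. Thus $\|\rho_k\|^2\le2L\Delta$. Errors propagate through Chebyshev polynomials of the second kind of degree below $k$, which are bounded by $k$ on $[-1,1]$. Hence

$$\|\nabla F(x_k)\|\le\frac{\sqrt{2L\Delta}}{2k+1}+2k^2\delta.$$

This is at most $\sqrt\epsilon$ for $k=\lceil2\sqrt\Gamma\rceil$ and $\delta=\sqrt\epsilon/(4k^2)$. The recursion keeps $L\|x_k\|/\sqrt\epsilon$ polynomial in $\Gamma$, so logarithmic precision suffices. □

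## B. Supporting Lemmas

### B.1. Proof of Lemma 1

We first approximate $\mathcal F$ by a finite family, using Maurey's empirical method. Put $a=Hp/16$ and let $\nu$ be a probability measure on the ball of radius $a$. Then $e^{\langle h,w\rangle}\in[e^{-a},e^a]$.

Draw $k=\lceil64p^3e^{4a}\rceil$ points from $\nu$. For fixed $w$, Hoeffding's inequality shows that the empirical mean of $e^{\langle h,w\rangle}$ has relative error above $1/(8p)$ with probability at most $2e^{-2p}$. Some draw is therefore accurate at all $2^p$ points of $\mathcal W$.

Move each drawn point to a fixed $1/(4p)$-net of the ball, of size at most $(1+8pa)^p$. The two operations together change $\log\int e^{\langle h,w\rangle}d\nu$ by at most $1/(2p)$. So every $\varphi\in\mathcal F$ is uniformly within $1/2$ of a member of a fixed family $\mathcal F_0$ with

$$\log|\mathcal F_0|\le p^2k\log(1+8pa)=e^{Hp/4}p^{\mathcal O(1)}.$$

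Now draw $\lceil e^{Hp}\rceil$ independent uniform points of $\mathcal W$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $\ell$ independent, identically distributed real variables has uniform error above $\delta$ with probability at most $2e^{-2\ell\delta^2}$. Apply it to each member of $\mathcal F_0$ with $\delta=e^{-Hp/4}$. The total failure probability is at most

$$2|\mathcal F_0|\exp(-2e^{Hp/2})=o(1).$$

Passing from $\varphi$ to its approximant and back shifts the threshold by $1$, which gives (ii).

Each pair of points violates (i) with probability at most $2e^{-p/20000}\le2e^{-4Hp}$. So (i) holds with probability $1-o(1)$, and it implies that the points are distinct. □

### B.2. Proof of Lemma 2

Averaging (3) gives

$$F(x)=-\gamma L\sum_{t=1}^Tx_t^\top\big(w_tw_{t-1}^\top+E_t\big)x_{t-1},\qquad E_t=\frac{64}{\sqrt{Np}}\sum_{j\in\mathcal P_t}Z_{t,j}.$$

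For $u,v\in\mathcal C$, the variable $u^\top E_tv$ is centered Gaussian with variance $4096/p$. It exceeds $0.01$ in absolute value with probability at most $2e^{-4Hp}$. By a union bound and bilinearity, with probability $1-o(1)$ all inputs are regular and

$$|u^\top E_tv|\le0.01\qquad\text{for all }u,v\in\mathcal K\text{ and all }t.$$

Assume this event. The links of one player involve disjoint pairs of blocks. So $\|\nabla^2q_j\|\le L$, and each block of the gradient satisfies $\|\nabla_tF(x)\|\le Lr$ on $\mathcal X$. Also $F(0)=0$ and $F\ge-1.01T\gamma Lr^2\ge-\Delta$ on $\mathcal X$. Hence Assumption 1 holds.

For $x\in\mathcal X$, put $a_t=\langle w_t,x_t\rangle/r\in[-0.01,1]$, with $a_0=1$ and $a_{T+1}=0$. Suppose $a_T<1/2$, and let $t$ be the first index with $a_t<1/2$. Then

$$\langle\nabla_tF(x),x_t-rw_t\rangle\ge\gamma Lr^2\big[(a_{t-1}+a_{t+1})(1-a_t)-0.04\big]\ge\gamma Lr^2/5.$$

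Let $x^+=x-\mathcal G(x)/L$. Projection onto $\mathcal X$ acts blockwise, so

$$\langle\nabla_tF(x),x_t^+-rw_t\rangle\le\langle\mathcal G_t(x),x_t^+-rw_t\rangle\le2r\|\mathcal G(x)\|.$$

Moreover, $\langle\nabla_tF(x),x_t-x_t^+\rangle\le r\|\mathcal G(x)\|$. These three inequalities give $\|\mathcal G(x)\|\ge\gamma Lr/15=2\sqrt\epsilon$.

Finally, write $x_T/r$ as a convex combination of $0$ and codewords. By Lemma 1(i), a codeword $u$ with $\langle u,x_T\rangle\ge r/2$ has weight at least $0.49$. At most two codewords can have such a weight. □
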